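# COMPARISON OF SEQUENTIAL MULTI-HYPOTHESIS TESTING PROBLEMS FOR COMPOUND POISSON PROCESSES WITH FINITELY MANY MARKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two compound Poisson processes carry information about the same $M$ simple hypotheses. How much must the first be sped up so that its minimum sequential Bayes risk is at most that of the second, for every prior and every cost matrix? For finitely many marks, with intensities in a fixed compact subinterval of $(0,\infty)$, the answer is shown to lie between $cK$ and $CMK$. Here $K$ is the least $C^{1,1}$ size of a bounded map that carries the first family of intensities to the second. The factor $M$ cannot be improved, and the worst-case order is found for every concave modulus of continuity of the second derivative of the map. In particular, spreading three Poisson rates apart can make an arbitrarily large speed-up necessary. An ordering of Bayes risks suggested by Dayanik, Poor and Sezer in one of their examples is disproved.

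*Key words and phrases.* Sequential hypothesis testing, compound Poisson processes, comparison of experiments, Whitney extension.

## 1. Introduction

Consider a compound Poisson process with marks in $\{1,\dots,m\}$. Under hypothesis $H_i$, $1\le i\le M$, it has arrival rate $\lambda_i$ and mark distribution $\nu_i$, so mark $y$ arrives with intensity $\theta_i(y)=\lambda_i\nu_i(\{y\})$. Call $\theta=(\theta_1,\dots,\theta_M)$ a *model*. Given a prior $\vec\pi$ and an $M\times M$ *cost matrix* $a$, with $a_{ij}\ge0$ and $a_{ii}=0$, the minimum Bayes risk is

$$V^\theta(\vec\pi,a)\triangleq\inf_{(\tau,d)}\sum_{j=1}^M\pi_j\,\mathbb E_{\theta_j}\big[\tau+\mathbf 1_{\{\tau<\infty\}}a_{dj}\big],\tag{1.1}$$

where $\tau$ is a stopping time and $d$ is the hypothesis accepted at $\tau$.

Let $\eta$ be a second model for the same hypotheses, with $m'$ marks. Our objective is to find

$$\kappa(\theta,\eta)\triangleq\inf\{s>0:\ V^{s\theta}(\vec\pi,a)\le V^\eta(\vec\pi,a)\ \text{ for all }\vec\pi\text{ and }a\}.\tag{1.2}$$

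Replacing $\theta$ by $s\theta$ amounts to replacing $\tau$ by $\tau/s$ in (1.1). Thus $\kappa$ is the amount of time with $\theta$ that is always worth at least one unit of time with $\eta$.

Problem (1.1) was solved by Peskir and Shiryaev (2000) for two simple Poisson processes, and by Dayanik, Poor and Sezer (2008) for every $M$ and arbitrary marks. In their Section 5, the latter authors compare several models numerically. They explain the apparent ordering of the risks by the principle that rates lying farther apart are easier to tell apart. For two simple Poisson hypotheses this is correct. Indeed, if $\lambda_1\le\mu_1<\mu_2\le\lambda_2$, then

$$\mu_i=\alpha\lambda_i+\gamma,\quad i=1,2,\qquad\text{with }0\le\alpha\le1,\ \gamma\ge0.\tag{1.3}$$

The $\mu$-process is therefore obtained by thinning the $\lambda$-process and adding independent arrivals.

Comparison over all decision problems goes back to Blackwell (1953), and Greenshtein (1996) extended it to sequential experiments. Morris and Strack (2019) and Bloedel and Zhong (2020) study the cost of reproducing an experiment by sequential sampling. Mu, Pomatto, Strack and Tamuz (2021) compute an exchange ratio similar to (1.2), for two hypotheses and large fixed samples, from Rényi divergences. We know of no earlier determination of the order of (1.2) for $M\ge3$.

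In this paper all intensities of $\theta$ and $\eta$ lie in a fixed interval $[\ell,L]\subset(0,\infty)$, and the $\theta_i$ are distinct. We prove that

$$c\,K(\theta,\eta)\le\kappa(\theta,\eta)\le C\,M\,K(\theta,\eta),\tag{1.4}$$

where $K$ is the interpolation functional (2.1) and the constants depend only on $\ell,L,m,m'$. For each fixed $M$, this determines $\kappa$ up to constants. For simple Poisson processes, the order of $K$ is an explicit function of first and second divided differences.

The factor $M$ is attained by simple Poisson models in which every pair of hypotheses satisfies (1.3). If the interpolating map has a second derivative with concave modulus of continuity $\omega$, the sharp worst-case factor is $\sum_{0\le k<M}\omega(2^{-k})$. These lower bounds use specially chosen cost matrices. We also show that the spreading principle fails for equal error costs, in the example of Dayanik, Poor and Sezer (2008, Figure 4(a)).

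Informally, with three or more hypotheses one must control how the configuration of intensities is bent, as well as how it is stretched. Bends at different scales must be paid for separately.

Section 2 fixes notation. Section 3 bounds the expected duration of a test from below in terms of its operating characteristic. Section 4 proves (1.4), and Section 5 contains the examples. The longer proofs are in the appendix.

## 2. Problem description

Fix $0<\ell<L$. Assume that $\theta_1,\dots,\theta_M\in[\ell,L]^m$ are distinct and that $\eta_1,\dots,\eta_M\in[\ell,L]^{m'}$. The letters $c,C,C_0,\dots$ denote positive constants depending only on $\ell,L,m,m'$, and $\asymp$ denotes equality up to such constants. Strategies may use independent randomization. Conditioning on it shows that this does not change (1.1).

An *interpolant* is a $C^1$ map $F:\mathbb R^m\to[\ell/2,2L]^{m'}$ with $F(\theta_i)=\eta_i$ for all $i$. Define

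$$K(\theta,\eta)\triangleq\inf\{\operatorname{osc}F+\operatorname{Lip}(\nabla F):\ F\text{ is an interpolant}\},\tag{2.1}$$

where $\operatorname{osc}F=\sup F-\inf F$. For vector-valued maps, such quantities are maximized over coordinates.

A *modulus* is a concave nondecreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(1)=1$. Note that $\omega(r)\ge r\wedge1$ and $\omega(2r)\le2\omega(r)$. Put

$$\omega_k\triangleq\omega(2^{-k}),\qquad\Omega_M\triangleq\sum_{k=0}^{M-1}\omega_k .$$

Let $[F]_\omega$ be the least $B$ such that $\operatorname{Lip}(\nabla F)\le B$ and $|\nabla^2F(x)-\nabla^2F(z)|\le2B\,\omega(|x-z|)$ for almost all $x,z$. The choice $\omega\equiv1$ is allowed. It gives $[F]_\omega=\operatorname{Lip}(\nabla F)$ and $\Omega_M=M$.

Under $\mathbb P_x$, $x\in(0,\infty)^m$, the mark counts $N_t(y)$ are independent Poisson processes with rates $x(y)$. A *binary test* is a stopping time $\tau$ together with an $\mathcal F_\tau$-measurable $Z\in\{0,1\}$ that vanishes on $\{\tau=\infty\}$. Its operating characteristic and expected duration are

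$$p(x)\triangleq\mathbb E_xZ,\qquad T(x)\triangleq\mathbb E_x\tau .$$

**Lemma 2.1.** *Let $\vec\pi$ have positive entries, and let $u\in\mathbb R^M$ have entries of both signs. There is a cost matrix $a$ such that, for every model $\theta$ and every $s>0$,*

$$V^{s\theta}(\vec\pi,a)=\sum_ju_j^-+\inf_{(\tau,Z)}\sum_j\Big[\frac{\pi_j}{s}T(\theta_j)+u_j\,p(\theta_j)\Big].\tag{2.2}$$

*Proof.* Let row $i$ of $a$ be $(u_j^+/\pi_j)_j$ if $u_i\le0$, and $(u_j^-/\pi_j)_j$ if $u_i>0$. The diagonal vanishes, and both kinds of row occur. Let $Z$ indicate a decision of the first kind. The expected terminal cost is then $\sum_j[u_j^+p(\theta_j)+u_j^-(1-p(\theta_j))]$. □

We use Whitney's extension theorem in the following form (Stein 1970, Chapter VI, Theorem 4). Suppose that points $x_i\in\mathbb R^m$, numbers $q_i$ and vectors $b_i$ satisfy

$$|q_i|,|b_i|\le A,\qquad|b_i-b_j|\le A|x_i-x_j|,\qquad|q_j-q_i-b_i\cdot(x_j-x_i)|\le A|x_i-x_j|^2 .$$

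Then some $G\in C^1(\mathbb R^m)$ has $G(x_i)=q_i$ and $|G|,|\nabla G|,\operatorname{Lip}(\nabla G)\le CA$, where $C$ depends only on $m$.

**Lemma 2.2.** *Let $s>0$. Suppose that $|q_i|\le C$, $|b_i|\le C(s\wedge\sqrt s)$, and*

$$|b_i-b_j|\le Cs|\theta_i-\theta_j|,\qquad|q_j-q_i-b_i\cdot(\theta_j-\theta_i)|\le Cs|\theta_i-\theta_j|^2\tag{2.3}$$

*for all $i,j$. Let $\Psi:\mathbb R\to[\ell/2,2L]$ be smooth with $|\Psi'|,|\Psi''|\le C$. Then some $C^1$ function $F:\mathbb R^m\to[\ell/2,2L]$ satisfies $F(\theta_i)=\Psi(q_i)$ and $\operatorname{osc}F+\operatorname{Lip}(\nabla F)\le C's$.*

*Proof.* If $s\le1$, apply Whitney's theorem to $(\theta_i,q_i-q_1,b_i)$ with $A$ of order $s$, and add $q_1$. If $s>1$, apply it to $(\sqrt s\,\theta_i,q_i,b_i/\sqrt s)$ with $A$ of order one, and rescale. In both cases we obtain $G$ with $G(\theta_i)=q_i$ and

$$\operatorname{osc}G+\sup|\nabla G|^2+\operatorname{Lip}(\nabla G)\le Cs .$$

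Take $F=\Psi\circ G$. □

**Proposition 2.3.** *Let $m=m'=1$, and let the two models have rates $\lambda_1<\dots<\lambda_M$ and $\mu_1,\dots,\mu_M$. Put*

$$\beta_i\triangleq\frac{\mu_{i+1}-\mu_i}{\lambda_{i+1}-\lambda_i},\qquad\Delta_1\triangleq\max_i|\beta_i|,\qquad\Delta_2\triangleq\max_i\frac{|\beta_{i+1}-\beta_i|}{\lambda_{i+2}-\lambda_i},$$

*with $\Delta_2=0$ if $M=2$. Then $K(\lambda,\mu)\asymp\Delta_1+\Delta_1^2+\Delta_2$.*

*Proof.* Let $F$ be an interpolant and $B=\operatorname{Lip}(F')$. The mean value theorem gives $\Delta_2\le B$. Taylor's formula gives $|F'|\le\operatorname{osc}F/r+Br/2$ for all $r>0$. Hence $\Delta_1\le\operatorname{osc}F+B$ and $\Delta_1^2\le2B\operatorname{osc}F\le4LB$.

Conversely, let $s=\Delta_1+\Delta_1^2+\Delta_2$, which we may assume positive. Let $b_i$ be the slope of the chord from $\lambda_i$ to a nearest other rate. Both $|b_i-\beta_i|$ and $|b_{i+1}-\beta_i|$ are at most $2\Delta_2(\lambda_{i+1}-\lambda_i)$. Summing over consecutive gaps gives (2.3) with $q_i=\mu_i$. Also $|b_i|\le\Delta_1\le s\wedge\sqrt s$. Apply Lemma 2.2 with $\Psi$ equal to the identity on $[\ell,L]$. □

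## 3. Operating characteristics

The sequential information inequality of Wolfowitz (1947) bounds $T$ from below by the slope of $p$; see also Mendo (2019). We need bounds of second order. Write

$$\Lambda_t(z)\triangleq\exp\sum_y\Big[N_t(y)\log\frac{z(y)}{x(y)}-t\big(z(y)-x(y)\big)\Big]$$

for the density of $\mathbb P_z$ with respect to $\mathbb P_x$ on $\mathcal F_t$. Then $p(z)=\mathbb E_x[Z\Lambda_\tau(z)]$.

**Lemma 3.1.** *Let $x\in[\ell,L]^m$ and $T=T(x)<\infty$. There is $b\in\mathbb R^m$ with $|b|\le C(T\wedge\sqrt T)$ such that*

$$|p(z)-p(x)-b\cdot(z-x)|\le\frac2\ell\,T\,|z-x|^2,\qquad z\in[\ell/2,\infty)^m .$$

*Proof.* Let $S(y)=N_\tau(y)/x(y)-\tau$. Wald's identities give $\mathbb E_xS=0$, $\mathbb E_x|S(y)|\le2T$ and $\mathbb E_xS(y)^2=T/x(y)$. So $b=\mathbb E_x[ZS]$ has the stated size.

Put $Y=\Lambda_\tau(z)-1-S\cdot(z-x)$ and $v_y=z(y)/x(y)$. Since $\Lambda-1\ge\log\Lambda$,

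$$Y\ge-\sum_yN_\tau(y)(v_y-1-\log v_y)\ge-\sum_yN_\tau(y)\frac{(v_y-1)^2}{v_y}.$$

Also $\mathbb E_xY\le0$. Therefore $\mathbb E_xY^+\le\mathbb E_xY^-\le(2/\ell)T|z-x|^2$. The quantity to be bounded is $|\mathbb E_x[ZY]|$. □

The next lemma shows that changes of curvature at different scales make additive demands on the expected duration under a single hypothesis. For $m=1$ define

$$D_kp\triangleq p(2+2^{-k})-p(2-2^{-k})-2\big[p(2+2^{-k-1})-p(2-2^{-k-1})\big],\qquad k\ge0 .$$

Each $D_k$ annihilates polynomials of degree at most two.

**Lemma 3.2.** *There is an absolute constant $C_0$ such that every binary test for a simple Poisson process satisfies*

$$\sum_{k\ge0}4^k|D_kp|\le C_0\,T(2).$$

The proof is in the appendix.

## 4. Solution

The lower bound combines Lemma 3.1 with a separation argument in the manner of Blackwell (1953).

**Proposition 4.1.** *We have $K(\theta,\eta)\le C\kappa(\theta,\eta)$.*

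*Proof.* Let $s>\kappa(\theta,\eta)$ and fix a mark $y\le m'$. Under $\eta$, observe for one unit of time and report whether $y$ arrived. This binary test has operating characteristic $q_i=1-e^{-\eta_i(y)}$.

Let $\mathcal C$ be the closure of the set of vectors $(p(\theta_i),t_i)_{i\le M}$, where $(\tau,Z)$ ranges over binary tests for $\theta$ and $T(\theta_i)\le t_i<\infty$. Randomization makes $\mathcal C$ convex. We claim that $(q_i,s)_{i\le M}\in\mathcal C$.

If not, there are $u,w\in\mathbb R^M$ with

$$u\cdot q+s\sum_iw_i<\inf_{\mathcal C}\,(u\cdot p+w\cdot t).$$

Necessarily $w\ge0$. After increasing $w$ slightly and rescaling $(u,w)$, we may assume that $\vec\pi=sw$ is a prior with positive entries. The tests with $\tau=0$ show that $u$ has entries of both signs. Lemma 2.1 now gives $V^\eta(\vec\pi,a)<V^{s\theta}(\vec\pi,a)$, which contradicts $s>\kappa$.

Hence there is a sequence of tests with $T(\theta_i)\le2s$ and $p(\theta_i)\to q_i$. For each of them, let $b_i$ be the vector given by Lemma 3.1 at $\theta_i$. Put $A_i(z)=p(\theta_i)+b_i\cdot(z-\theta_i)$ and $r=|\theta_i-\theta_j|$. That lemma gives $|A_i-A_j|\le Csr^2$ on the cube $\theta_j+[0,r]^m$. This yields (2.3) with $p(\theta_i)$ in place of $q_i$.

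Pass to a subsequence along which all the $b_i$ converge. Apply Lemma 2.2 with a function $\Psi$ such that $\Psi(1-e^{-v})=v$ for $v\in[\ell,L]$. This produces coordinate $y$ of an interpolant of size at most $Cs$. □

For the upper bound we simulate the $\eta$-process exactly from the $\theta$-process. Call $g\in C^3(\mathbb R^m)$ a *block of order $k$* if

$$|\nabla^jg|\le2^{k(j-2)},\qquad j=0,1,2,3 .$$

In the next two lemmas, $F:\mathbb R^m\to[\ell/2,2L]$ is scalar and $[F]_\omega\le B$, with $0<B<\infty$. Fix a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders one and two. Let $F_k$ be the convolution of $F$ with this kernel at scale $2^{-k}$.

**Lemma 4.2.** *For every integer $k_0\ge1$ there are blocks $g_k$ of order $k$ and weights $\alpha_k\ge0$, $k>k_0$, only finitely many of them nonzero, such that*

$$F=F_{k_0}+\sum_{k>k_0}\alpha_kg_k\quad\text{at }\theta_1,\dots,\theta_M,\qquad\sum_{k>k_0}\alpha_k\le CB\,\Omega_M .$$

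**Lemma 4.3.** *Put $A=B\,\Omega_M$. For every integer $k_0\ge1$ there are a stopping time $\tau$ and an $\mathcal F_\tau$-measurable variable $Y$ such that, for all $i$,*

$$\mathbb E_{\theta_i}Y=F(\theta_i),\qquad\mathbb E_{\theta_i}\tau\le C4^{k_0},\qquad\inf F-C_1A4^{-k_0}\le Y\le\sup F+C_1A4^{-k_0}.$$

Both lemmas are proved in the appendix. The construction in Lemma 4.3 borrows three known devices: bias-corrected Bernstein approximation (Holtz, Nazarov and Peres 2011), reverse-time conditioning (Nacu and Peres 2005; Łatuszyński et al. 2011), and a randomly chosen level (Rhee and Glynn 2015). The dependence on $M$ comes from Lemma 4.2.

**Proposition 4.4.** *Let $F$ be an interpolant with $[F]_\omega<\infty$, and put $s_0=C(\operatorname{osc}F+[F]_\omega\Omega_M)$ for a suitable $C$. Let $(\tau',d')$ be a strategy for $\eta$ with any finite set of decisions. There is a strategy $(\tau,d)$ for $\theta$ such that, under every $H_i$ with $\mathbb E_{\eta_i}\tau'<\infty$, the decision $d$ has the law of $d'$ and $\mathbb E_{\theta_i}\tau\le s_0\,\mathbb E_{\eta_i}\tau'$. In particular, $\kappa(\theta,\eta)\le s_0$.*

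*Proof.* If $[F]_\omega=0$, then $F$ is constant and the $\eta$-process can be generated without observing anything. Otherwise put $A=[F]_\omega\Omega_M$. Let $k_0\ge1$ be the least integer with $C_1A4^{-k_0}\le\ell/2$, so that $4^{k_0}\le C(1+A)$.

Apply Lemma 4.3 to coordinate $y$ of $F$. The variable $Y$ takes values in an interval $[v_y,v_y+w]$, where $v_y\ge0$ and $w=\operatorname{osc}F+2C_1A4^{-k_0}$. Comparing $(Y-v_y)/w$ with a uniform variable gives a coin whose success probability under $H_i$ is $(\eta_i(y)-v_y)/w$.

On a virtual time axis, and independently for each $y$, generate marks $y$ at rate $v_y$ and candidate marks $y$ at rate $w$. Keep a candidate if its coin succeeds. Produce each coin, when it is needed, from a fresh stretch of the observed process. Under $H_i$, the resulting virtual process has intensity vector $\eta_i$. Run $(\tau',d')$ on it.

The candidates, marked by their outcomes and the real time they consume, form a marked Poisson process. By Wald's identity, the expected total real time is at most $m'w\,C4^{k_0}\,\mathbb E_{\eta_i}\tau'$. Since $\operatorname{osc}F\le2L$,

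$$w\,4^{k_0}\le C(1+A)\operatorname{osc}F+2C_1A\le C(\operatorname{osc}F+A).\qquad\square$$

Taking $\omega\equiv1$ and using Propositions 2.3 and 4.1, we obtain the main result.

**Corollary 4.5.** *Under the assumptions of Section 2,*

$$cK(\theta,\eta)\le\kappa(\theta,\eta)\le CMK(\theta,\eta).$$

*In particular, for simple Poisson processes with rates in $[\ell,L]$,*

$$c\,(\Delta_1+\Delta_1^2+\Delta_2)\le\kappa(\lambda,\mu)\le CM\,(\Delta_1+\Delta_1^2+\Delta_2).$$

## 5. Examples

Take $\ell=1$, $L=3$ and $m=m'=1$, so that all constants are absolute. For $0<\delta\le1/2$ let

$$\mu=(2-\delta,\ 2,\ 2+\delta),\qquad\lambda=(2-\delta,\ 2,\ 2+2\delta).$$

The model $\lambda$ is obtained from $\mu$ by moving the largest rate away from the others. Here $\Delta_1=1$ and $\Delta_2=1/(6\delta)$, so $\kappa(\lambda,\mu)\asymp1/\delta$. No fixed speed-up compensates for spreading three rates.

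The next example shows that the upper bounds of Section 4 have the right order in $M$, for every modulus.

**Proposition 5.1.** *For every modulus $\omega$ there is a function $f:\mathbb R\to[1,3]$ with $[f]_\omega\le C$ and the following property. For every $M\ge5$ there are distinct rates $\lambda_1,\dots,\lambda_M\in[1,3]$ such that, with $\mu_i=f(\lambda_i)$:*

*(i) every pair of hypotheses satisfies (1.3);*

*(ii) for every $0<s\le c\,\Omega_M$ there are a prior and a cost matrix for which stopping at once is optimal under $s\lambda$ but not under $\mu$.*

*Consequently $\kappa(\lambda,\mu)\asymp\Omega_M$, while $K(\lambda,\mu)\asymp1$.*

*Proof.* Let $g$ be the odd function with $g(v)=\int_0^v(v-t)\omega(t)\,dt$ for $v\ge0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. Put

$$f(2+v)\triangleq2+\tfrac14\chi(v)\big(v+g(v)\big).$$

Then $1\le f\le3$. Since $g''(v)=\operatorname{sgn}(v)\,\omega(|v|)$ almost everywhere and $\omega(r)\ge r\wedge1$, we have $[f]_\omega\le C$. On $[1,3]$ we have $1/4\le f'\le1/2$ and $f\ge13/8$. Every chord there has slope in $[1/4,1/2]$ and positive intercept. This proves (i) and, with Proposition 2.3, that $K\asymp1$.

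For $r=2^{-k}$, concavity gives $\omega(t)\ge(t/r)\omega(r)$ on $(0,r]$. Hence

$$D_kf=\tfrac12\big[g(r)-2g(r/2)\big]=\tfrac12\int_0^r\big(t\wedge(r-t)\big)\,\omega(t)\,dt\ge\frac{4^{-k}\omega_k}{16}.\tag{5.1}$$

Let $n=\lfloor(M-3)/2\rfloor\ge M/6$. Take the rates $2$ and $2\pm2^{-k}$, $0\le k\le n$, and one further rate in $[1,3]$ if $M$ is even. Let $\vec\pi$ have positive entries, with mass $1/2$ at the rate $2$. Define $u\in\mathbb R^M$ by requiring that, for every function $p$,

$$\sum_ju_j\,p(\lambda_j)=-\frac1{2C_0s}\sum_{k=0}^{n-1}4^kD_kp .$$

Then $u\ne0$ and $\sum_ju_j=0$, so Lemma 2.1 applies. By Lemma 3.2, the infimum in (2.2) for the model $s\lambda$ is zero, and it is attained by stopping at once.

Under $\mu$, observe for time $\varepsilon$ and let $Z$ indicate an arrival. By (5.1), the expression under the infimum is

$$\varepsilon+\sum_ju_j(1-e^{-\varepsilon\mu_j})\le\varepsilon\Big(1-\frac{\Omega_n}{32C_0s}\Big)+O(\varepsilon^2).$$

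This is negative for small $\varepsilon$ whenever $s<\Omega_n/(32C_0)$. Since $\Omega_n\ge\Omega_M/6$, we obtain (ii) and $\kappa\ge c\,\Omega_M$. Proposition 4.4 gives the matching upper bound. □

The worst case is thus of order $M$ for $\omega\equiv1$, and of order $\log M$ for $\omega(r)=2/\log(e^2/r)$, $r\le1$. It is bounded in $M$ exactly when $\int_0^1\omega(r)\,dr/r<\infty$.

It also follows that two models cannot be ranked by examining a bounded number of hypotheses at a time.

**Corollary 5.2.** *For every $n\ge2$ there are two simple Poisson models with at most $Cn$ hypotheses such that the following holds. The minimum Bayes risk of the first is at most that of the second for every cost matrix and every prior with at most $n$ atoms, but it is strictly larger for some prior and cost matrix.*

*Proof.* Use the models of Proposition 5.1 with $\omega\equiv1$. Apply Proposition 4.4 to the hypotheses in the support of the prior. This gives $V^{s\lambda}\le V^\mu$ at all priors with at most $n$ atoms, where $s=Cn$ does not depend on $M$. Now take the least $M\ge5$ with $cM\ge s$, and compare $s\lambda$ with $\mu$. □

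Finally, consider the example in Figure 4(a) of Dayanik, Poor and Sezer (2008). There $M=3$, $a_{ij}=2$ for $i\ne j$, and

$$\nu_1(\{y\})=\frac y{15},\qquad\nu_2(\{y\})=\frac3{15},\qquad\nu_3(\{y\})=\frac{6-y}{15},\qquad y=1,\dots,5 .$$

Let $V^{(1)}$ and $V^{(2)}$ be the minimum Bayes risks for the rates $(1,3,5)$ and $(1,3,10)$. Those authors read the figure as suggesting that $V^{(1)}\ge V^{(2)}$.

**Proposition 5.3.** *There is a prior $\vec\pi$ with $V^{(1)}(\vec\pi)<V^{(2)}(\vec\pi)$.*

In the proof, $H_3$ is improbable and the test is about to accept $H_1$. Under $H_3$, a larger rate makes it more likely that an arrival comes just in time to prolong the test.

## Appendix: proofs of selected results

**Proof of Lemma 3.2.** Assume $T(2)<\infty$, and take $x=2$ in the definition of $\Lambda$. Let

$$R_t\triangleq\Big(t+N_t+\sup_{t'\le t}(N_{t'}-2t')^2\Big)^{1/2}.$$

Wald's identities and Doob's inequality give $\mathbb E_2R_\tau^2\le11\,T(2)$.

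Fix $r\in(0,1]$ and let $\sigma=\inf\{t:R_t\ge1/r\}\le r^{-2}$. The jumps of $R$ are at most $2$, so $rR_t\le3$ for $t\le\sigma$. For such $t$ and for $|v|\le r$,

$$\log\Lambda_t(2+v)=N_t\log(1+v/2)-vt\le\tfrac v2(N_t-2t)\le\tfrac32 .$$

The first three $v$-derivatives of this logarithm are

$$\frac{N_t-2t-vt}{2+v},\qquad-\frac{N_t}{(2+v)^2},\qquad\frac{2N_t}{(2+v)^3}.$$

Their absolute values are at most $4R_t$, $R_t^2$ and $2R_t^3$. The last bound uses $N_t\le N_t^{3/2}$, which holds because $N_t$ is an integer. Hence $|\partial_v^3\Lambda_t(2+v)|\le CR_t^3$.

Now write

$$p(2+v)=\mathbb E_2[Z\Lambda_\tau(2+v);\tau\le\sigma]+\mathbb E_{2+v}[Z;\tau>\sigma].$$

For $|v|\le r$, the first term differs from a quadratic polynomial in $v$ by at most $C\,\mathbb E_2[(rR_\tau)^3;\tau\le\sigma]$. The second term is at most

$$\mathbb E_2[\Lambda_\sigma(2+v);\tau>\sigma]\le e^{3/2}\,\mathbb P_2\{rR_\tau\ge1\}.$$

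With $r=2^{-k}$, it follows that $|D_kp|\le C\,\mathbb E_2[(1\wedge2^{-k}R_\tau)^3]$. To finish, use $\sum_{k\ge0}4^k(1\wedge2^{-k}R)^3\le CR^2$, valid for all $R\ge0$. □

**Proof of Lemma 4.2.** On a ball of radius $r$, the Hessian of $F$ is almost everywhere within $4B\omega(r)$ of a constant matrix. So some quadratic polynomial $Q$ satisfies $|\nabla^j(F-Q)|\le CB\omega(r)r^{2-j}$ there for $j\le2$, almost everywhere when $j=2$. The kernel reproduces $Q$. Therefore

$$|\nabla^j(F-F_k)|\le CB\omega_k2^{k(j-2)}\quad(j\le2),\qquad|\nabla^3F_k|\le CB\omega_k2^k .\tag{A.1}$$

Call an integer $k\ge k_0$ *active* if $k=k_0$, or if some distance $|\theta_i-\theta_j|$ lies in $(2^{-k-1},2^{-k}]$. There are at most $4M$ active integers, by a standard argument that we recall. Let $e_1,\dots,e_{M-1}$ be the edge lengths of a minimum spanning tree of the $\theta_i$. The tree path between two points has no edge longer than their distance. So a distance in $(2^{-k-1},2^{-k}]$ forces

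$$\sum_n2^ke_n\mathbf 1_{\{e_n\le2^{-k}\}}>\tfrac12 .$$

When this is summed over $k$, each edge contributes at most $2$. The count follows.

Let $k<k'$ be consecutive active integers. If $k$ is the last one, put $k'=\infty$ and $F_\infty=F$. Let $G=F_{k'}-F_k$. By (A.1),

$$|\nabla^jG|\le CB\omega_k2^{k(j-2)}\quad(j\le2),\qquad|\nabla^3G|\le CB\omega_k2^{k'}\quad\text{if }k'<\infty .$$

If $k'\le k+4$, then $G$ is $CB\omega_k$ times a block of order $k$.

Otherwise the $\theta_i$ fall into clusters of diameter at most $2^{-k'}$, at mutual distances greater than $2^{-k-1}$. Choose a point $z$ in each cluster, and let $P_z$ be the first-order Taylor polynomial of $G$ at $z$. Let $\chi$ be a smooth cutoff, equal to one on the unit ball and supported in the ball of radius two. Put

$$G_1(x)=\sum_z\chi\big(2^{k+3}(x-z)\big)P_z(x),\qquad G_2(x)=\sum_z\chi\big(2^{k'}(x-z)\big)\big(G(x)-P_z(x)\big).$$

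If $k'=\infty$, the clusters are single points and we set $G_2=0$.

The terms in each sum have disjoint supports, and $G=G_1+G_2$ at every $\theta_i$. The function $G_1$ is $CB\omega_k$ times a block of order $k$. If $k'<\infty$, then $|\nabla^j(G-P_z)|\le CB\omega_k2^{k'(j-2)}$ for $j\le3$ within distance $2^{1-k'}$ of $z$. So $G_2$ is $CB\omega_k$ times a block of order $k'$.

The functions $G$ sum to $F-F_{k_0}$, and the total weight used is at most $CB\,\Omega_{4M}\le4CB\,\Omega_M$. Finally, merge blocks of equal order, and note that a block of order $k_0$ is four times a block of order $k_0+1$. □

**Proof of Lemma 4.3.** We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). Let $h:J\to(0,1)$ be real analytic on a closed interval $J\subset(0,1)$. Then a coin with success probability $h(q)$ can be produced from a coin with unknown success probability $q\in J$, and the number of tosses has exponential tails uniformly in $q$.

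Under $\mathbb P_x$, $x\in[\ell,L]^m$, a unit time interval contains no mark $y$ with probability $e^{-x(y)}$. Apply the result with $h(q)=-(\log q)/(2L)$, using fresh intervals each time. We obtain i.i.d. vectors in $\{0,2L\}^m$ with independent coordinates and mean $x$, each in expected time at most $C$.

Let $\xi_k$ be the average of the first $4^k$ of these vectors. For $k\ge1$ and $g\in C^2$, put

$$U_kg\triangleq g(\xi_k)-\frac1{2(4^k-1)}\sum_y\xi_k(y)\big(2L-\xi_k(y)\big)\,\partial_y^2g(\xi_k).$$

If $Q$ is a quadratic polynomial, then $U_kQ$ is unbiased for $Q(x)$. The statistic $\xi_k$ is sufficient and complete for the first $4^k$ vectors. Thus conditional expectations given $\xi_k$ do not depend on $x$, and $\mathbb E[U_{k-1}Q\mid\xi_k]=U_kQ$ for $k\ge2$.

Given $\xi_k$, each coordinate of $\xi_{k-1}$ is the mean of a sample drawn without replacement. The tail bound of Hoeffding (1963, Section 6) gives $\mathbb E[\,|\xi_{k-1}-\xi_k|^j\mid\xi_k]\le C2^{-kj}$ for $j=1,2,3$. Subtracting from $g\in C^3$ its second-order Taylor polynomial at $\xi_k$, we get

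$$\big|U_kg-\mathbb E[U_{k-1}g\mid\xi_k]\big|\le C\,8^{-k}\sup|\nabla^3g| .\tag{A.2}$$

With the blocks of Lemma 4.2, define

$$S_k=F_{k_0}+\sum_{k_0<j\le k}\alpha_jg_j\quad(k\ge k_0),\qquad\delta_k=U_kS_k-\mathbb E[U_{k-1}S_{k-1}\mid\xi_k]\quad(k>k_0).$$

By (A.1), (A.2) and the bound $|U_kg_k|\le C4^{-k}$,

$$|\delta_k|\le\varepsilon_k\triangleq C\,8^{-k}\Big(B2^{k_0}+\sum_{k_0<j\le k}\alpha_j2^j\Big),\qquad\sum_{k>k_0}4^k\varepsilon_k\le C_2A .$$

Put $\varepsilon=C_2A4^{-k_0}\ge\sum_{k>k_0}\varepsilon_k$. Choose an independent level $I$, equal to $k>k_0$ with probability $\varepsilon_k/\varepsilon$ and to $k_0$ otherwise. Draw $4^I$ vectors and return

$$Y=U_{k_0}F_{k_0}+\mathbf 1_{\{I>k_0\}}\,\varepsilon\,\delta_I/\varepsilon_I .$$

We have $\mathbb E4^I\le2\cdot4^{k_0}$, which bounds the expected time. By (A.1), $|Y-F(\xi_{k_0})|\le CB4^{-k_0}+\varepsilon$, which bounds the range. Finally, the means telescope:

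$$\mathbb E_xY=\lim_k\mathbb E_xU_kS_k=F_{k_0}(x)+\sum_{k>k_0}\alpha_kg_k(x).$$

At $x=\theta_i$ this equals $F(\theta_i)$. □

**Proof of Proposition 5.3.** Write $\mathbb P_i$ for the law under $H_i$, and extend the risks homogeneously to prior weights $(1,\phi,\zeta)$.

*Step 1: the problem without $H_3$.* The odds $\Phi_t$ of $H_2$ to $H_1$ start at $\phi$, decay at exponential rate $2$, and are multiplied by $9/y$ when mark $y$ arrives. For $\zeta=0$ both risks equal

$$W(\phi)=\inf_\tau\mathbb E_1\Big[\int_0^\tau(1+\Phi_t)\,dt+2(1\wedge\Phi_\tau)\Big].$$

By Dayanik, Poor and Sezer (2008, Corollaries 3.8 and 3.17, and Section 4), $W$ is continuous, the set where $W(\phi)<2(1\wedge\phi)$ is an interval $(\phi_0,\phi_1)$, and the exit time $\tau^*$ from this interval is optimal. We claim that

$$1.8\,\phi_0<\phi_1<2.25\,\phi_0 .\tag{A.3}$$

For $\phi\ge b>0$ let $w_b(\phi)=5b-\frac{10b}3\sqrt{b/\phi}+\frac\phi3$. This function is increasing and strictly concave, and

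$$w_b(b)=2b,\qquad w_b'(b)=2,\qquad2\phi\,w_b'+w_b=5b+\phi .$$

Consider the rule that accepts $H_2$ at the first arrival, unless the odds reach $0.6$ earlier, in which case it accepts $H_1$. Its cost solves these equations with $b=0.6$, and so equals $w_{0.6}$. Since $w_{0.6}(1.2)=3.4-\sqrt2<2$, we get $\phi_0\le0.6$ and $\phi_1>1.2$.

Next let $b=0.58$. Put $w(\phi)=2\phi$ on $[0,b]$ and $w=w_b\wedge2$ on $[b,\infty)$. Then $w$ is concave and nondecreasing, and $w(\phi)\le2(1\wedge\phi)$. Direct evaluation gives $w_b(1.3)>2$ and $w_b(1.8b)>1.7$. Since $2.25b>1.3$,

$$J(\phi)\triangleq\sum_{y=1}^5\frac y{15}\,w(9\phi/y)\ge\frac{10}{15}\cdot2+\frac5{15}\cdot1.7=1.9,\qquad\phi\ge b .$$

The $\mathbb P_1$-drift of $w(\Phi_t)+\int_0^t(1+\Phi_{t'})\,dt'$ is $1+\phi-2\phi w'-w+J$. It is nonnegative in each of the three regions:

- Where $w=w_b$, it equals $J-1.9$.
- Where $w=2$, it equals $1+\phi$.
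- On $[0,b]$ it equals $1-5\phi+J$, which is concave and nonnegative at both ends.

Optional stopping gives $W\ge w$. Thus $\phi_0\ge0.58$ and $\phi_1<1.3$, and (A.3) follows.

*Step 2: the duration of $\tau^*$ under $H_3$.* Let $\lambda\in\{5,10\}$ be the third rate. Let $n_\lambda(\phi)=\lambda\,\mathbb E_3\tau^*$ be the expected number of arrivals up to $\tau^*$. By (A.3), every mark other than $5$ ends the test. Mark $5$ has probability $1/15$ under $H_3$. Hence, on $(\phi_0,\phi_1)$,

$$1-(\phi_0/\phi)^{\lambda/2}\le n_\lambda(\phi)\le\tfrac{15}{14}\big[1-(\phi_0/\phi)^{\lambda/2}\big].$$

Start from $\phi=\phi_0e^{2\varepsilon}$, with $\varepsilon>0$ so small that $1.8\phi<\phi_1$. Conditioning on the first arrival gives

$$t_\lambda\triangleq\mathbb E_3\tau^*=\int_0^\varepsilon e^{-\lambda t}\Big[1+\tfrac1{15}\,n_\lambda\big(1.8\,\phi e^{-2t}\big)\Big]dt .$$

Therefore

$$\limsup_{\varepsilon\downarrow0}\frac{t_5}\varepsilon\le1+\frac{1-1.8^{-5/2}}{14}<1.06<1+\frac{1-1.8^{-5}}{15}\le\liminf_{\varepsilon\downarrow0}\frac{t_{10}}\varepsilon .$$

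Fix $\phi$ such that $t_5<t_{10}$.

*Step 3: perturbation of the prior.* Using $\tau^*$ and never accepting $H_3$ gives

$$V^{(1)}(1,\phi,\zeta)\le W(\phi)+\zeta(2+t_5),\tag{A.4}$$

and the same bound for $V^{(2)}$ with $t_{10}$.

Let $\zeta_n\downarrow0$, and let $(\tau_n,d_n)$ be optimal for $V^{(2)}(1,\phi,\zeta_n)$. Let $W_n$ be the risk of this strategy at the weights $(1,\phi,0)$. Then $W_n\ge W(\phi)$ and $W_n\to W(\phi)$. Put

$$\gamma_n=a_{d_n1}+a_{d_n2}\Phi_{\tau_n}-W(\Phi_{\tau_n})\ge0 .$$

Continuing optimally after $\tau_n$ in the two-hypothesis problem shows that $\mathbb E_1\gamma_n\le W_n-W(\phi)\to0$. Pass to a subsequence along which $\gamma_n\to0$ holds $\mathbb P_1$-almost surely. The measures $\mathbb P_1$ and $\mathbb P_3$ are equivalent on each $\mathcal F_t$. So, $\mathbb P_3$-almost surely, $\gamma_n\mathbf 1_{\{\tau_n\le t\}}\to0$ for all $t$.

If $d_n=3$, then $\gamma_n\ge2$. Moreover, almost surely no arrival occurs at the instant when the odds reach $\phi_0$. Hence, for each $t<\tau^*$, the odds remain in a compact subset of $(\phi_0,\phi_1)$ on $[0,t]$. On that subset, $2(1\wedge\cdot)-W$ is bounded away from zero. It follows that

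$$\liminf_n\,(\tau_n+a_{d_n3})\ge\tau^*+2\qquad\mathbb P_3\text{-almost surely}.$$

By Fatou's lemma,

$$V^{(2)}(1,\phi,\zeta_n)=W_n+\zeta_n\mathbb E_3[\tau_n+a_{d_n3}]\ge W(\phi)+\zeta_n\big(2+t_{10}-o(1)\big).$$

For large $n$, this exceeds the bound in (A.4). Normalizing the weights completes the proof. □
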